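# ON THE BEST RATE OF GRADIENT PROJECTION WITH PRESCRIBED LONG STEPS FOR BOX-CONSTRAINED QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a prescribed sequence of step lengths can accelerate gradient projection for box-constrained quadratic programming problems with condition number at most $\kappa$. We consider R-linear estimates that hold in every dimension, from every index of the sequence, and with a constant bounded by a power of $\kappa$. Without constraints, Chebyshev steps give a convergence factor $1-\kappa^{-q}$ with the exponent $1/2$. We prove that with box constraints the best exponent is $\log 2/\log(1+\sqrt2)\approx0.786$. Moreover, for large $\kappa$, every sequence that satisfies such an estimate with a smaller exponent on unconstrained problems contains a block of steps that multiplies the error of some box-constrained problem by $\exp(\kappa^\delta)$, with $\delta>0$ independent of $\kappa$.

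**Key words.** Box-constrained quadratic programming, gradient projection, long steps, Chebyshev iteration, rate of convergence, lower bound.

**AMS subject classifications.** 65K05, 90C20, 65F10.

## 1. Introduction

For unconstrained quadratic problems, it is classical that a good choice of step lengths reduces the number of gradient iterations from the order of the condition number to the order of its square root [15]. We examine how much of this gain is available for the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb,\qquad \Omega=\{x:\ell\le x\le\ell'\},\tag{1.1}$$

where infinite bounds are allowed. Let $\mathcal Q_\kappa$ be the class of such problems, of any dimension, in which $A$ is symmetric with spectrum in $[1/\kappa,1]$. We denote the solution by $\widehat x$ and consider the iterations

$$x_{k+1}=P_\Omega\big(x_k-\alpha_k\nabla f(x_k)\big).\tag{1.2}$$

The *schedule* $\alpha_0,\alpha_1,\dots$ consists of positive numbers that may depend on $\kappa$, but not otherwise on the problem.

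The decrease of $f$ for a fixed step length $\alpha\le1$ was estimated by Schöberl [12] and by Dostál and Schöberl [5]. Motivated by the better practical performance of longer steps, Dostál [4] extended the estimate to $\alpha\le2$, and Taylor, Hendrickx, and Glineur [13] later found the exact factor. All these estimates require a number of steps of order $\kappa$. They hold from an arbitrary feasible point, which is what makes them useful inside active-set algorithms. Their natural counterpart for a schedule is

$$\|x_k-\widehat x\|\le M\eta^{k-j}\|x_j-\widehat x\|\quad\text{for all } j<k,\ \text{all problems in }\mathcal Q_\kappa,\ \text{and all }x_j\in\Omega.\tag{1.3}$$

Allowing any starting index $j$ is the usual stability requirement, since rounding errors enter at every step. For $M=\kappa^C$ and $\eta=1-\kappa^{-q}$, the restriction of (1.3) to unconstrained problems reads

$$\Big|\prod_{i=j}^{k-1}(1-\alpha_i\lambda)\Big|\le\kappa^C(1-\kappa^{-q})^{k-j},\qquad 1/\kappa\le\lambda\le1,\quad j<k.\tag{1.4}$$

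Young's Chebyshev steps [15], repeated cyclically in the order of Lebedev and Finogenov [8], satisfy (1.4) for a suitable $C$, every $q>1/2$, and large $\kappa$; see also [1].

For general smooth strongly convex functions, Altschuler and Parrilo [2] obtained the exponent

$$q_*=\log2/\log\rho\approx0.786,\qquad\rho=1+\sqrt2,$$

and Bok and Altschuler [3] extended it to projected and proximal steps. Following the lower bounds of [7, 10, 14], Liu and Ye [9] showed that $q_*$ is essentially optimal for smooth strongly convex functions. Their hard functions are not quadratic. Since (1.2) is a linear Richardson iteration on each face of $\Omega$, these results leave the exponent for (1.1) anywhere between $1/2$ and $q_*$.

We show that it is $q_*$. Theorem 2.2 gives (1.3) with $M=32\kappa$ and $\eta=1-\kappa^{-q_*}/20$. Our main result, Theorem 5.3, says that if (1.4) holds with $q<q_*$ and $\kappa$ is large, then some block of steps amplifies the error of a box-constrained problem by $\exp(\kappa^\delta)$. In particular, no stable ordering of the Chebyshev steps remains stable after projection onto a box.

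Two ideas come from the lower bounds for nonquadratic functions. One is to chain the overshoots produced by selected long steps, called checkpoints [10, 14]. The other is to turn the gradient gradually before each checkpoint [9]. The difficulty here is to realize such a path with a constant Hessian and componentwise projection, although the long steps amplify any unintended oscillation. Section 3 does this between well-separated long steps. Section 4 treats long steps that follow each other closely.

## 2. A schedule with the exponent $q_*$

The exponent in this section is known from [3]. We include a short proof because we need the uniformity in (1.3). Inequality (2.1) is a projected analogue of the invariants used to concatenate schedules in [6, 16].

For $x\in\Omega$, let $G(x)$ be the shortest vector in $\nabla f(x)+N_\Omega(x)$, where $N_\Omega(x)$ is the normal cone. Define the blocks of step lengths

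$$\mathcal S_0=(1),\qquad \mathcal S_{j+1}=(\mathcal S_j,\rho^{j-1},\mathcal S_j).$$

**LEMMA 2.1.** *If $\mathcal S_j$ takes $x_0\in\Omega$ to $y$ and $S=\rho^j$, then for every $z\in\Omega$,*

$$\|y-z\|^2+2S\big(f(y)-f(z)\big)+S^2\|G(y)\|^2\le\|x_0-z\|^2.\tag{2.1}$$

*Proof.* Consider one step of length $\alpha$ from $x$ to $x^+=x+d$, and let $g=\nabla f(x)$. The projection satisfies

$$\|x^+-z\|^2\le\|x-z\|^2-\|d\|^2+2\alpha g^T(z-x^+).$$

Let $\alpha=1$. We have $g^T(z-x^+)\le f(z)-f(x^+)+\frac12d^TAd$ and $\|G(x^+)\|^2\le\|(I-A)d\|^2\le d^T(I-A)d$. This proves (2.1) for $j=0$. For any $\alpha$, convexity and $g^Td\ge G(x)^Td$ give

$$\|x^+-z\|^2+2\alpha\big(f(x)-f(z)\big)\le\|x-z\|^2+\alpha^2\|G(x)\|^2.\tag{2.2}$$

Now let the three parts of $\mathcal S_{j+1}$ take $x_0$ to $x$, $x^+$, and $y$, with $\alpha=S/\rho$. Add (2.2) to (2.1) for the second copy of $\mathcal S_j$, and average the results for $z=x$ and $z=y$. We get

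$$(S-\alpha)\big(f(y)-f(x)\big)+S^2\|G(y)\|^2-\alpha^2\|G(x)\|^2\le0.$$

Multiply this by $\rho^2-1$ and add (2.2) and (2.1) for both copies, with an arbitrary $z$. Since $(\rho^2-1)(S-\alpha)=2(S+\alpha)$ and $2S+\alpha=\rho S$, the result is (2.1) for $j+1$. $\square$

**THEOREM 2.2.** *Let $J$ be the least integer with $\rho^J\ge3\kappa$. The periodic repetition of $\mathcal S_J$ satisfies (1.3) with $M=32\kappa$ and $\eta=1-\kappa^{-q_*}/20$.*

*Proof.* By (2.1) with $z=\widehat x$, one period halves the error. It has at most $10\kappa^{q_*}$ steps.

By (2.1) and (2.2), the block $(\mathcal S_j,\alpha)$ multiplies the error by at most $\max\{1,\alpha/\rho^j\}$, and a single step multiplies it by at most $\max\{1,\alpha\}$. Induction on $j$ now gives two facts. An initial segment of $\mathcal S_j$ does not increase the error. A final segment of $\mathcal S_j$ followed by a step $\alpha$ multiplies it by at most $\max\{\rho^j,\alpha\}$.

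Splitting a segment of $\mathcal S_J$ at the middle of the smallest copy of some $\mathcal S_j$ that contains it, we see that its factor is at most $\rho^J\le8\kappa$. Any block of the schedule consists of such a segment, some full periods, and an initial segment. $\square$

## 3. The projected-gradient path between separated long steps

From now on, $\kappa$ and a parameter $\theta\le\kappa/2$ are large. We measure step lengths in units of $\theta$ and put $\mu=\theta/\kappa$. The *length* of a block of consecutive steps is the sum of its step lengths.

A *model* consists of a box containing $0$, a positive diagonal matrix $W$ of weights, and a function $\varphi(x)=\frac12x^TBx+c^Tx$. We require that $B$ be positive semidefinite, that $c^Tx\ge0$ on the box, and that $\|W^{-1/2}BW^{-1/2}\|\le\theta/2$. Its iteration is

$$x\mapsto P_\Omega\big((1-\alpha\mu)x-\alpha W^{-1}\nabla\varphi(x)\big).\tag{3.1}$$

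In the variables $W^{1/2}x$, this is (1.2) with step length $\theta\alpha$ for $f=(\varphi+\frac\mu2x^TWx)/\theta$. The problem belongs to $\mathcal Q_\kappa$ and has the solution $0$. We say that a block *amplifies by* $E$ if it multiplies $\|W^{1/2}x\|$ by at least $E$ for some model and some nonzero feasible starting point with $c^Tx=0$.

Fix $m\ge3$ and a sufficiently small absolute constant $\delta_*\le0.1$. Let $\varepsilon,\varrho\to0$, with

$$\varepsilon\ge\theta^{-1/100},\qquad\mu\le\varepsilon^{12},\qquad\varrho\ge\varepsilon^{\delta_*}.$$

A block of length $T\le\varrho^{-1/2}$ is a *regular gap* if it has the following properties.

1. Its first step of length at least $\theta^{-1/2}$, together with the preceding steps, has length at most $\varepsilon^{12}$.
2. It splits into consecutive *phases* $0,\dots,m$, of lengths $T_l$, with $T_{l+1}\le\varrho T_l$ and $T_m\ge\varepsilon^{\delta_*}$.
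3. Each of the phases $0,\dots,m-1$ ends with a step of length at least $\varepsilon$.

Implied constants may depend on $m$. The symbol $O^*(\varepsilon^a)$ means $O(\varepsilon^{a-C_1\delta_*})$ with an absolute constant $C_1$, so it absorbs fixed powers of the $T_l$. Superscripts $(1)$ and $(2)$ denote components in $\mathbb R^2$. Put

$$\Lambda=\varepsilon^{-5},\qquad\vartheta=\pi/(2m),\qquad\gamma_m=e^{-m\vartheta\tan\vartheta}.$$

Notice that $\gamma_m\to1$ as $m\to\infty$.

**LEMMA 3.1.** *Let a regular gap of length $T$ be followed by a step $\overline\alpha\ge1$. There is a model*

$$\varphi(\xi,y)=\tfrac\Lambda2\|\xi-Ry\|^2+\tfrac12y^TKy+c^Ty,\tag{3.2}$$

*in which $\xi\in\mathbb R^2$ is unconstrained with unit weights, $y$ has lower bounds $0$ and weights $W$, $K$ is positive semidefinite, and $R$ and $c$ are nonnegative. It has the following properties.*

*(a) The gap and the step $\overline\alpha$ take $\xi=(D,0)$, $y=0$ to $\xi=(0,-D')$, $y=0$, where $D=(1+o(1))T$ and $D'\ge(1-o(1))\gamma_m\overline\alpha$.*

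*(b) Before each of these steps, $\sigma=\Lambda(\xi-Ry)$ satisfies $\sigma^{(1)}\ge0$ and $\sigma^{(2)}\ge-O(\varrho)$.*

*(c) The first row of $R$ is at most $O(1)\,c^T$, entrywise.*

*(d) $\Lambda(1+\|RW^{-1/2}\|^2)+\|W^{-1/2}KW^{-1/2}\|\le\theta^{3/4}$.*

*Proof.* We prescribe a path on which, after an initial transient, $\nabla\varphi$ is constant in each phase. Then we find a model that produces it.

*The path of $\xi$.* Put

$$\sigma_0=(1,-\zeta),\qquad\sigma_l=e^{-l\vartheta\tan\vartheta}(\cos l\vartheta,\sin l\vartheta),\quad1\le l\le m,$$

where $\zeta=o(1)$ is chosen below. The function $e^{d\vartheta\tan\vartheta}\cos d\vartheta$ has its unique maximum on $[-m,m]$ at $d=1$. Hence, for $l\ge1$ and $j\ne l-1$,

$$(\sigma_{l-1}-\sigma_j)^T\sigma_l\ \text{ is bounded below by a positive constant}.\tag{3.3}$$

The components $\sigma_l^{(1)}$ decrease strictly to $0$. The components $\sigma_l^{(2)}$ increase strictly up to $l=m-1$ and then decrease to $\gamma_m$.

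In each phase, let $\tau$ start from $0$ and be updated by $\tau\mapsto(1-\alpha\mu)\tau+\alpha$. Denote its final value by $t_l=(1+O^*(\varepsilon^{12}))T_l$. A variable of weight $w$ that starts at $P$, has a constant partial derivative $g$, and is not projected takes the values $P-\tau(\mu P+g/w)$. Accordingly, define backwards

$$\xi_{m+1}=\sigma_m/\Lambda,\qquad\xi_{l+1}=(1-\mu t_l)\xi_l-t_l\sigma_l,\qquad z_l=\xi_l-\sigma_l/\Lambda.$$

Let $1/\lambda$ be the length of the step in property 1, so that $\varepsilon^{-12}\le\lambda\le\theta^{1/2}$. Choose $\zeta$ and $D$ from the linear equations

$$(\Lambda D,0)-\sigma_0=(\lambda-\mu)\big((D,0)-\xi_0\big).\tag{3.4}$$

Then $0<\zeta=O(\varrho)$, $D=(1+o(1))T$, and $z_l=T_l(\sigma_l+o(1))$. Also $z_m^{(1)}=0$ and $z_0^{(2)}=\zeta\big(1/\Lambda-1/(\lambda-\mu)\big)>0$.

*The path of $y$.* The entries of $y$ are

$$Y_l\ge0,\quad E_l\ge0\quad(0\le l<m),\qquad0\le V_l\le1\quad(1\le l\le m).$$

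We use the same letters for the corresponding unit vectors. For an entry $a$, we write $w(a)$ for its weight and $r(a)$ for its column of $R$.

For $0\le l\le m$, let $P_l$ have the entries $Y_j=E_j=1$ for $j\ge l$, the entry $V_l=1$ if $l\ge1$, and zeros elsewhere. As the only exception, $P_0(V_1)=-s_*$. Put $P_{m+1}=0$ and $Q_l=P_{l+1}+d_l$, where

$$d_l=-\varepsilon^2E_l+s_lV_{l+1}\quad(l\le m-2),\qquad d_{m-1}=-\varepsilon^2E_{m-1}-s_{m-1}V_{m-1},\qquad d_m=0.$$

The numbers $s_l$ will be positive, so $P_{l+1}$ is the projection of $Q_l$. In phase $l$, the vector $y$ is to move from $P_l$ toward $Q_l$ and be projected in the last step.

Make the following choices, in this order.

- Put $r^{(2)}(V_l)=z_l^{(2)}$ for all $l$, and $c(V_l)=\gamma_mz_l^{(2)}$ for $l<m$.
- Put $r^{(1)}(V_1)=c(V_1)/(\Lambda D)$, and $r^{(1)}(V_l)=0$ for $l>1$.
- Put $c(E_l)=\varepsilon$ and $r^{(2)}(E_l)=0$. Determine $s_l$ and $r^{(1)}(E_l)$ from $Rd_l=(\sigma_{l+1}-\sigma_l)/\Lambda$, $l<m$.
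- Put $s_*=(1+s_0)/(\lambda t_0-1)$, and determine the columns $r(Y_l)$ from $RP_l=z_l$.

The monotonicity of the components of $\sigma_l$ gives $0<s_l=O^*(\varepsilon^5)$ and $r^{(1)}(E_l)\asymp\varepsilon^3$. Further, $r^{(1)}(Y_l)\asymp T_l$, $r^{(2)}(Y_l)=0$ for $l\ge1$, and

$$0<r^{(2)}(Y_0)=z_0^{(2)}+s_*z_1^{(2)}=O^*(\varepsilon^5).$$

Thus $R\ge0$. By construction, $\nabla_\xi\varphi=\sigma_l$ at both $(\xi_l,P_l)$ and $(\xi_{l+1},Q_l)$.

*The equations for the remaining data.* Let $g_l$ be the intended value of $\nabla_y\varphi$ in phase $l$. Call $V_l$, $V_{l+1}$, and the entries $Y_j,E_j$ with $j\ge l$ *free* in phase $l$. For a free entry we put

$$g_l(a)=w(a)\Big(\frac{P_l(a)-Q_l(a)}{t_l}-\mu P_l(a)\Big).\tag{3.5}$$

The other entries are to stay at $0$, so they need $g_l(a)\ge0$. For them we put $g_m(a)=c(a)-\sigma_m^Tr(a)$, and $g_j(Y_l)=0$ if $1\le l<j<m$. For $a=Y_l$ and $a=E_l$, put

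$$w(a)=\frac{\Lambda Dr^{(1)}(a)-c(a)}{\lambda-(1-Q_0(a))/t_0}.\tag{3.6}$$

The remaining unknowns are

- the numbers $c(Y_l)$, $c(V_m)$, and $w(V_l)$;
- the values $g_j(Y_0)$, $g_j(V_l)$, and $g_j(E_l)=\varepsilon\eta_{jl}$, for the phases $j<m$ in which these entries are not free.

Define

$$\chi_j=g_j-c+R^T\sigma_j,\qquad\Gamma_{jl}=(\chi_j-\chi_{j+1})^Td_l\quad(0\le j,l<m).$$

We impose the linear equations

$$\chi_j^TP_l=\sum_{i=l}^m\chi_j^Td_i\quad(j<m,\ l\le m),\qquad\chi_m(V_m)=0,\qquad\Gamma=\Gamma^T.\tag{3.7}$$

To solve them, we omit terms that are affine in the unknowns with coefficients $O^*(\varepsilon)$. Put $\eta_{jl}=0$ for $j\le l$ and $\eta_{ml}=1$. Then $\varepsilon^{-3}\Gamma_{jl}$ reduces to $\eta_{j+1,l}-\eta_{jl}$. The symmetry equations reduce to $\eta_{jl}=\eta_{j+1,l}$ for $l<j<m$. Their unique solution is $\eta_{jl}=1$ for $j>l$, for which $\varepsilon^{-3}\Gamma$ reduces to the identity.

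Introduce the unknowns $h_0=\sum_ic(Y_i)$ and $h_l=c(V_l)+\sum_{i\ge l}c(Y_i)$, $l\ge1$. The other equations in (3.7) reduce to

$$g_j(Y_0)=h_0-\sigma_j^Tz_0,\qquad g_j(V_l)=h_l-\sigma_j^Tz_l,\tag{3.8}$$

for $j<m$ and for $j=l=m$. In these equations, (3.5) reduces to

$$g_0(Y_0)=0,\qquad g_{l-1}(V_l)=-w(V_l)/t_{l-1},\qquad g_l(V_l)=w(V_l)/t_l.$$

The equation with $j=0$ determines $h_0$. For $l\ge1$, the equations with $j=l-1$ and $j=l$ determine $h_l$ and $w(V_l)$. Each remaining equation determines one value of $g_j$.

Thus the reduced system is square, and its inverse and its solution are $O^*(1)$. It follows that (3.7) has a solution within $O^*(\varepsilon)$ of the reduced one. This solution satisfies

$$\Gamma=\varepsilon^3(I+o(1)),\qquad h_0=(1+o(1))T_0,$$

and, for $l\ge1$,

$$h_l=T_l(\sigma_{l-1}^T\sigma_l+o(1)),\qquad w(V_l)=T_l^2\big((\sigma_{l-1}-\sigma_l)^T\sigma_l+o(1)\big),$$

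while

$$c(Y_0)=(1+o(1))T_0,\qquad c(Y_l)=T_l\big((\sigma_{l-1}-\sigma_m)^T\sigma_l+o(1)\big)\quad(1\le l<m).$$

By (3.3), (3.6), and (3.8), all weights and all entries of $c$ are positive, and $g_j(a)\ge0$ whenever $a$ is not free in phase $j$. We also obtain (c).

Let $U$ have the columns $\chi_j-\chi_{j+1}$, $j<m$, and put $K=U\Gamma^{-1}U^T$. By (3.7) and $\chi_m=0$, we have

$$K(P_l-Q_l)=0,\qquad Kd_l=\chi_l-\chi_{l+1}\quad(l<m).$$

Since $Q_m=0$, backward induction gives $KP_l=KQ_l=\chi_l$. Hence $\nabla\varphi=(\sigma_l,g_l)$ on the whole segment from $(\xi_l,P_l)$ to $(\xi_{l+1},Q_l)$.

All weights are at least $\theta^{-1/2}$, and $R$ and $U$ are $O^*(1)$. The left side of (d) is therefore $O^*(\varepsilon^{-5})\theta^{1/2}$, which proves (d).

*The iterates.* Write $x_0=((D,0),0)$, $p=(\xi_0,P_0)$, and $p'=(\xi_1,Q_0)$. Equations (3.4) and (3.6), and the choices of $r^{(1)}(V_1)$ and $s_*$, say the following. On $\xi$ and on the entries free in phase $0$, the vector $\nabla\varphi(x_0)-\nabla\varphi(p)$ equals $(\lambda-\mu)(x_0-p)$ multiplied by the weights. Consequently, the iterates of phase $0$ before the final projection are

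$$p-\frac\tau{t_0}(p-p')+\pi(x_0-p),\tag{3.9}$$

where $\pi$ is the product of the factors $1-\alpha\lambda$ over the steps taken. We have $0\le\pi\le1$, and $\pi=0$ after the step in property 1.

It remains to check that no other projection interferes. The gradient at (3.9) is $(1-\pi)\nabla\varphi(p)+\pi\nabla\varphi(x_0)$. It is nonnegative on $V_2,\dots,V_m$, so these entries stay at $0$. While $\pi>0$, the entries $Y_l,E_l$ are at least $1-\pi-2\tau/t_0$. This is nonnegative because $1-\pi\ge\frac12\min\{1,\lambda\tau\}$. In the same period, $V_1=s_*\psi=o(1)$, where $\psi=\lambda\tau-1+\pi$. The number $\psi$ stays nonnegative, since a step replaces it by

$$(1-\alpha\mu)\psi+\alpha(\lambda-\mu)(1-\pi).$$

After this transient, and in all later phases, the iterates lie on the prescribed segments. In a phase $l<m$, the last step covers a fraction at least $\varepsilon/(2t_l)$ of the segment, whereas $Q_l$ violates the bounds by at most $\varepsilon^2$. Thus only the last step is projected, and it ends at $(\xi_{l+1},P_{l+1})$. This also proves (b).

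The gap ends at $\xi=\sigma_m/\Lambda$, $y=0$, where $\nabla_y\varphi=g_m\ge0$. The step $\overline\alpha$ keeps $y=0$ and multiplies $\xi$ by $1-\overline\alpha(\mu+\Lambda)$. This gives (a). $\square$

We can now join any number of these models.

**LEMMA 3.2.** *Let $\gamma<\gamma_m$ be fixed and positive. Consider consecutive regular gaps of lengths $T^1,\dots,T^n$, the $i$-th followed by a single step $\overline\alpha_i\ge1$. For sufficiently small $\varepsilon$ and $\varrho$, the whole block amplifies by $\prod_i\gamma\overline\alpha_i/T^i$.*

*Proof.* Take the data of Lemma 3.1 for each gap, and let $R_i^{(1)},R_i^{(2)}$ be the rows of $R_i$. Put $v_1=1$ and $v_{i+1}=v_iD_i'/D_{i+1}$. Multiply the bounds on $y_i$ by $v_i$. With unconstrained scalars $u_1,\dots,u_{n+1}$ of unit weight, define

$$\varphi=\frac\Lambda2\sum_{i=1}^{n+1}\big(u_i-R_i^{(1)}y_i+R_{i-1}^{(2)}y_{i-1}\big)^2+\sum_{i=1}^n\Big(\frac12y_i^TK_iy_i+v_ic_i^Ty_i\Big),$$

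omitting undefined terms. Each variable occurs in at most two of the squares in the first sum, so (d) shows that this is a model.

Start from $u_1=D_1$, with all other variables zero. During gap $i$ and the following step, $(u_i,-u_{i+1})$ and $y_i$ follow $v_i$ times the path of Lemma 3.1, provided that the other variables stay at $0$. Only $y_{i-1}$ and $y_{i+1}$ need checking. Their gradients are the transposes of

$$v_{i-1}c_{i-1}^T+v_i\sigma^{(1)}R_{i-1}^{(2)}\qquad\text{and}\qquad v_{i+1}c_{i+1}^T+v_i\sigma^{(2)}R_{i+1}^{(1)}.$$

The first is nonnegative by (b). The second is nonnegative by (b) and (c), because $v_{i+1}/v_i\ge\gamma\varrho^{1/2}$. The final value of $u_{n+1}$ is therefore $D_1\prod_iD_i'/D_i$. $\square$

## 4. The projected-gradient path through a burst of long steps

If long steps are too close to each other, the gap between them is not regular. We show that this situation is even less stable, and that a Hessian $B$ of rank one reveals it.

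A *burst of scale* $\omega$ is a block that ends with a *window* of length $r\in[\theta^{-1/2},\omega^{30}]$. The window is immediately preceded by one of the following patterns.

- **Type I:** three steps of length at least $\omega$, separated by two blocks of length at most $\omega^{30}$.
- **Type II:** two steps of length at least $\omega$, separated by a block of length at most $r^2$.

The separating blocks may be empty. We call the two or three steps *large*.

**LEMMA 4.1.** *Assume (1.4), $\mu\le\omega^{60}$, and $\omega\log^3\kappa\to0$. Consider $n\le\theta^{1/4}$ disjoint bursts of scale $\omega$, whose window lengths differ by factors of at most $2$. Suppose that the length from the beginning of each burst to the end of the next is at most $1/\omega$. Then, for large $\kappa$, a block of the schedule amplifies by $\omega^{-15(n-1)}$.*

*Proof.* Stage $i$ begins with the window of burst $i$ and ends with the last large step of burst $i+1$. We give it the type of burst $i+1$. In this proof $\Lambda=\omega^{-20}$, and

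$$\varphi=\frac\Lambda2\Big(u-\sum_i(-1)^i(y_i+e_i)\Big)^2+\sum_i(c_iy_i+c_i'e_i).$$

Here $u$ is unconstrained with unit weight. The variables $0\le y_i\le Z_i$ and $0\le e_i\le Z_i'$ have weight $1/m_i$. In stages of type I, $e_i$ and $c_i'$ are omitted.

We choose the parameters successively, so that stage $i$ starts with $(-1)^iu=D_i$ and $y_j=e_j=0$ for $j\ge i$. We shall ensure that

$$D_{i+1}\ge\omega^{-15}D_i,\qquad Z_i,Z_i'\le2D_i,\qquad\tfrac12\omega^2D_i\le c_i,c_i'\le4D_i/\omega.\tag{4.1}$$

We first keep the variables of later stages at $0$, and justify this at the end. By symmetry, let $i$ be even, and drop the index $i$.

Let $\sigma=\partial\varphi/\partial u$. Let $T$ be the length from the start of the stage to the first large step of the next burst. Put

$$v=D/(T+\omega/2)\ \text{ for type I},\qquad v=\omega^2D\ \text{ for type II}.$$

By (4.1), the variables of earlier stages have total range at most $\omega^{10}D$, and their linear coefficients are $o(v)$. While $\sigma\ge v/2$, each of them moves by at least $\alpha m_j\sigma/2$ per step until it reaches a bound, where it stays. The even ones move up and the odd ones move down. Let $z$ be the value of $\sum_{j<i}(-1)^j(y_j+e_j)$ at these bounds, and let $z-\Delta$ be its current value, so that $\Delta\ge0$.

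Let $\iota\in\{1,2\}$ be the number of new variables, and put

$$\lambda=\mu+\Lambda(1+\iota m),\qquad m(c+c')=\lambda v/\Lambda+\mu z.$$

For type II, put also $c'=v-v/m$. As long as $y$ and $e$ are not projected, the number $d=\Lambda(u-z-y-e)-v$ satisfies

$$\sigma=v+d+\Lambda\Delta,\qquad d^+=(1-\alpha\lambda)d-\alpha(\lambda-\mu)\Lambda\Delta.\tag{4.2}$$

Initially $d=(1+o(1))\Lambda D$.

*The window.* Let $r$ be its length, and let $\lambda$ vary in $[1/(2r),\,r^{-1}\log^2\kappa]$, ignoring the bounds on $y$ and $e$ for the moment. Then $m\ge\omega^{-10}/5$, and $c,c'=v+O(v/m)$. At the left endpoint, (4.2) shows that $d$ stays positive throughout the window.

Choose the least $\lambda$ for which $d$ vanishes at some iterate of the window. If there is none, choose the right endpoint. In that case $0<d^+\le(1-\alpha\lambda)d$ at each step. In both cases, by continuity, $d$ stays positive until an iterate at which

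$$0\le d\le2\Lambda D\,e^{-\log^2\kappa}.\tag{4.3}$$

Up to this iterate $\sigma\ge v$. With $I=\sum\alpha(\sigma-v)$, summed over the steps taken,

$$u=D-I+O(\omega^{29}D),\qquad y=mI+O(\omega^{29}D),$$

and the formula for $y$ also holds for $e$ if it is present. The variable $e$ increases. The variable $y$ increases while $\sigma\ge\Lambda D/4$, and it exceeds $D/6$ once this fails. Hence both respect their lower bounds.

At the iterate (4.3), we have $I=(1+o(1))D/(\iota m)$ and $u=D+O(\omega^{10}D)$. Since $m/m_j=O(\log^2\kappa)$, all earlier variables have reached their bounds, and $\Delta=0$.

From then on $d^+=(1-\alpha\lambda)d$. By (1.4) and (4.3), $|d|/v$ remains smaller than any fixed power of $1/\kappa$. Thus, up to the next burst, $u$ decreases at the rate $v+O(\mu D)$ per unit length. We put $Z=2D$, a bound that is not reached in this period.

*Type I.* Denote the large steps by $a_1,a_2,a_3$. Just before $a_1$, both $y$ and $u$ equal $\omega v/2+O(\omega^{10}D)$, and $\omega v\ge\omega^2D/2$. The step $a_1$ sends $y$ to $0$ and gives $u\le-a_1v/3$.

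The variable $y$ stays at $0$ while $\sigma<0$, and the earlier variables are negligible compared with $u$. Hence the following separating block multiplies $u$ by $1+o(1)$, and $a_2$ multiplies it by $-(1+o(1))a_2\Lambda$. After that, $y$ is negligible too, so the same reasoning applies to the second separating block and to $a_3$.

We obtain $D_{i+1}\ge\omega^{-35}D$. Before each step of this stage,

$$-\omega^{17}D_{i+1}\le\sigma\le\omega^{-6}D_{i+1}.\tag{4.4}$$

*Type II.* After the iterate (4.3), $y$ and $e$ stay close to $D/2$. The variable $e$ increases at the rate $(1+o(1))v$, and $y$ decreases at the rate $(2+o(1))v$. Let $Z'$ be the value of $e$ just before the first large step $a_1$.

That step is projected in $e$ only, and it gives $\sigma=(1+o(1))\Lambda a_1v$. The separating block has length $o(1/\lambda)$. During it, $e$ and the earlier variables stay at their bounds, and $\sigma$ changes by a factor $1+o(1)$. The second large step $a_2$ gives

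$$D_{i+1}=(1+o(1))\Lambda a_1a_2v\ge\omega^{-15}D.$$

Before each step of this stage $0<\sigma\le2\Lambda D$, so (4.4) holds again.

This proves (4.1). By (4.1) and (4.4), the gradient of every variable of a later stage is nonnegative throughout stage $i$, so these variables do stay at $0$. Finally, the weighted norm of the Hessian is at most

$$\Lambda\Big(1+2\sum_im_i\Big)=O(n\theta^{1/2}\log^2\kappa)\le\theta/2.$$

Starting from $u=-D_1$, with all other variables zero, gives the required amplification. $\square$

## 5. The lower bound

We now show that a fast schedule contains one of the two configurations. The exponent $q_*$ enters through the following inequality.

**LEMMA 5.1.** *For $0<p<q_*$, there are $k_p,\epsilon_p>0$ and $\gamma\in(0,1)$ such that, for all $x,y>0$,*

$$(1+x+y)^p-x^p-y^p+\epsilon_p\le k_p\log\frac{\gamma(1+x+y)}{xy}.$$

*Proof.* Let $\overline x=1/(2^{1/p}-2)$. Then $(2\overline x+1)^p=2\overline x^{\,p}$ and $\overline x<\rho$. Let $F(x)$ be the divided difference of $t^{1-p}$ at the points $1/x$ and $1/(2x+1)$. By concavity, $F$ is strictly increasing and $F(x)\le x^p$. Put

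$$k_p=pF(\overline x),\qquad\psi(x)=x^p-k_p\log x,\qquad\Psi(x,y)=\psi(x)+\psi(y)-\psi(1+x+y).$$

It is enough to show that $\inf\Psi>0$. Since $F(\overline x)<2$, we have $\min\psi>0$. For $x\le y$,

$$\Psi(x,y)\ge\psi(x)-\min\{(1+x)^p,\ p(1+x)y^{p-1}\}.$$

Thus $\Psi\to\infty$ as $x\to0$ or $x\to\infty$. If $x$ stays bounded and $y\to\infty$, then $\liminf\Psi\ge\min\psi$.

At a critical point, $\psi'(x)=\psi'(y)=\psi'(1+x+y)$. Since $\psi'(x)$ is a strictly concave function of $1/x$, this forces $x=y$. It then gives $F(x)=F(\overline x)$, so $x=\overline x$. Finally,

$$\Psi(\overline x,\overline x)=k_p\log\big((2\overline x+1)/\overline x^2\big)>0,$$

because $\overline x<\rho$. $\square$

Assume (1.4) with $q<q_*$. Fix $p\in(q,q_*)$, put $\delta_1=(p-q)/2$, and take $\gamma$ from Lemma 5.1. We consider the first $N$ steps, with $N$ sufficiently large in terms of $\kappa$. Once $\theta$ is chosen, the steps longer than one unit $\theta$ are called *checkpoints*. The blocks between consecutive checkpoints are called *gaps*.

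**LEMMA 5.2.** *There is an absolute constant $a\in(0,1]$ with the following property. For large $\kappa$, there exist $\theta\in[\kappa^{\delta_1/2},\kappa^{1-\delta_1}]$ and $n\ge N/\kappa$ such that, in units of $\theta$:*

*(a) $\sum_k\min\{\alpha_k,r\}\le nr^{1/5}$ for $1/\theta\le r\le1$.*

*(b) For $1\le r\le\kappa/\theta$, we have $\sum_k\min\{\alpha_k,r\}\le nr$, and at most $2nr^{-a}$ steps have length at least $r$.*

*(c) The gaps can be assigned gains, each at most $\log\kappa$, whose sum is at least $n/\log^2\kappa$. The gain of a gap of length $T>0$ followed by the checkpoint $\overline\alpha$ is at most $\log(\gamma\overline\alpha/T)$.*

*Proof.* We work in the original units. Put $\nu(r)=\sum_{k<N}\min\{\alpha_k/r,1\}$. For an absolute constant $C_0$,

$$\int_1^2\log|1-xt|\,dt\ge\log^+x-C_0\min\{x,1\},\qquad x>0.$$

Averaging the logarithm of (1.4) over $\lambda\in[1/r,2/r]$ therefore gives, for large $N$,

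$$\sum_{k<N}\log^+(\alpha_k/r)+\tfrac12N\kappa^{-q}\le C_0\nu(r),\qquad2\le r\le\kappa.\tag{5.1}$$

Separating the steps longer than $Lr$ from the others, we obtain

$$\nu(L^2r)\le(1/L+C_0/\log L)\,\nu(r)\le\nu(r)/2$$

for a large absolute constant $L$. Hence there is an absolute $a\in(0,1]$ such that

$$\nu(tr)\le2t^{-a}\nu(r),\qquad2\le r\le tr\le\kappa.\tag{5.2}$$

Let $\Theta=\kappa^{1-\delta_1}$, $\beta_k=\min\{\max\{\alpha_k,1\},\Theta\}$, and $\Sigma=\sum_{k<N}\beta_k^p$. Then

$$\nu(r)\le\Sigma r^{-p}\quad(r\le\Theta),\qquad\Sigma\ge\Theta^p\nu(\kappa)\ge N\kappa^{\delta_1}/(2C_0),\tag{5.3}$$

where the last inequality follows from (5.1).

For an interval $I$ of indices, put $S(I)=|I|+1+\sum_{k\in I}\beta_k$. Split the interval $I_*$ of all $N$ indices at a largest $\beta_k$, and continue recursively. Each $k$ splits an interval $I_k$ into $I_k'$ and $I_k''$, with $S(I_k)=S(I_k')+\beta_k+S(I_k'')$. Define

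$$G_k=\log\frac{\gamma\beta_kS(I_k)}{S(I_k')S(I_k'')},\qquad\Phi(\theta)=\sum_{\beta_k>\theta}G_k.$$

Apply Lemma 5.1 to $S(I_k')/\beta_k$ and $S(I_k'')/\beta_k$, multiply by $\beta_k^p$, and sum over $k$. The powers of $S$ telescope, and we get

$$k_p\int_0^\Theta\Phi(\theta)\,d(\theta^p)=k_p\sum_k\beta_k^pG_k\ge\epsilon_p\Sigma-(N+1).\tag{5.4}$$

The sum defining $\Phi$ telescopes too:

$$\Phi(\theta)=\sum_{\beta_k>\theta}\log(\gamma\beta_k)-\sum_I\log S(I)+\log S(I_*),\tag{5.5}$$

where $I$ runs over the intervals, possibly empty, that remain when the indices with $\beta_k>\theta$ are removed. In particular, $\Phi\le2N\log\kappa$.

By (5.3) and (5.4), there is a $\theta\in[1,\Theta)$ such that, with $n=\Sigma\theta^{-p}$,

$$\Phi(\theta)\ge2n/\log^2\kappa.$$

The upper bound on $\Phi$ and (5.3) imply $\theta\ge\kappa^{\delta_1/2}$. Statements (a) and (b) follow from (5.2), (5.3), and $1-p>1/5$.

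For (c), give the gap $I$ followed by the checkpoint $k$ the gain $\log(\gamma\beta_k/S(I))$. The other terms of (5.5) contribute at most $O(\log(N\kappa))$. For large $N$, this is less than $n/\log^2\kappa$. $\square$

We can now prove the main result.

**THEOREM 5.3.** *Let $0<q<q_*$ and $C>0$. There are $\delta>0$ and $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and a schedule satisfies (1.4), then there are indices $j<k$, a problem in $\mathcal Q_\kappa$, and a point $x_j\in\Omega$, $x_j\ne\widehat x$, such that the iterates (1.2) satisfy*

$$\|x_k-\widehat x\|\ge\exp(\kappa^\delta)\,\|x_j-\widehat x\|,\qquad f(x_k)-f(\widehat x)\ge\exp(\kappa^\delta)\big(f(x_j)-f(\widehat x)\big).$$

*In particular, for large $\kappa$, no schedule satisfies (1.3) with $M\le\kappa^C$ and $\eta\le1-\kappa^{-q}$.*

*Proof.* Take $\theta$ and $n$ from Lemma 5.2, and work in units of $\theta$. Choose $m\ge3$ with $\gamma_m>\gamma$, and put

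$$n_0=\lceil10C/\delta_1\rceil,\qquad H=60\cdot31^{n_0+1},\qquad X=\min\{\delta_1,0.09\}/H.$$

Define $X_l=(3H)^lX_0$, $0\le l\le m$, by $HX_m=\delta_*X/13$.Put

$$\varepsilon=\theta^{-X/13},\qquad\varrho=\theta^{-X_0},\qquad\delta_2=aX_0/8.$$

Since $\mu\le\theta^{-\delta_1}$, the standing assumptions of Section 3 hold. Call two steps an *$x$-pair* if each has length at least $\theta^{-x}$ and the steps between them have total length at most $\theta^{-Hx}$. We shall find a block that amplifies by $\exp(\theta^{\delta_2/2})$.

*Case 1: for some $x\in\{X_0,\dots,X_m,X\}$, there are at least $n\theta^{-\delta_2}$ $x$-pairs.*

We first show that each $x$-pair leads to a burst. Put $\omega_0=\theta^{-x}$ and $t=\omega_0^H$. Follow the steps after the pair until their sum first exceeds $t^{1/2}$. If this sum is at most $\omega_0^{30}$, we have a burst of type II and scale $\omega_0$.

Otherwise, the last of these steps is at least $\omega_0^{31}$. Divide the subsequent steps into groups, each ending as soon as its sum exceeds $\theta^{-1/2}$. One of the first $n_0$ groups has sum at most $\theta^{-1/4}$. Indeed, if none did, then at $\lambda=\theta^{1/2}/2$ the product of $|1-\alpha\lambda|$ over these groups would be at least $(\theta^{1/4}/10)^{n_0}>\kappa^C$, contrary to (1.4).

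The intervals $(\omega^{30},2\omega)$ with $\omega=\omega_0^{31^i}$, $1\le i\le n_0+1$, are disjoint. Choose one that contains none of the $n_0$ sums. Notice that $\omega^{30}\ge t^{1/2}\ge\theta^{-1/4}$. Take as the window the first group with sum at most $\omega^{30}$. All earlier groups end with a step of length at least $\omega$. Hence the last three such steps before the window, counting the three already found, give a burst of type I. In both types, $\mu\le\omega^{60}$ and $\omega\le\varrho$.

The block from the pair to the end of its window contains at most $n_0+3$ steps of length at least $\theta^{-x}$. We can therefore select at least $n\theta^{-2\delta_2}$ disjoint bursts among the first $N$ steps, with a common scale and with window lengths within a factor of $2$.

Apply Lemma 5.2(b) with $r=\varrho^{-1/2}$. It shows that two consecutive selected bursts span a length greater than $1/\varrho$ in at most

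$$4n\varrho^{a/2}+2n\varrho^{1/2}\le6n\theta^{-4\delta_2}$$

cases. Hence some $\lceil\theta^{\delta_2}\rceil$ consecutive selected bursts satisfy the assumptions of Lemma 4.1. This gives the required block.

*Case 2: each of these kinds of pairs occurs fewer than $n\theta^{-\delta_2}$ times.*

Discard every gap that

- is adjacent to a checkpoint belonging to one of these pairs;
- is longer than $\varrho^{-1/2}$;
- contains consecutive steps shorter than $\theta^{-1/2}$ with sum greater than $\theta^{-0.09}$; or
- contains consecutive steps shorter than $\varepsilon$ with sum greater than $\varepsilon^{0.1}$.

By Lemma 5.2(a), only $O(n\theta^{-\delta_2})$ gaps are discarded. We claim that every remaining gap is regular.

The first step of length at least $\theta^{-1/2}$ after the preceding checkpoint is shorter than $\theta^{-X}$. Otherwise it would form an $X$-pair with that checkpoint. Since $2\theta^{-X}\le\varepsilon^{12}$, property 1 holds.

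The length $\tau_0$ of the gap exceeds $\theta^{-HX_0}$, because its two checkpoints do not form an $X_0$-pair. For $1\le l\le m$, go backwards from the following checkpoint until the sum of the steps first exceeds $\theta^{-HX_l}$. The last step added is shorter than $\theta^{-X_l}$, since that checkpoint belongs to no $X_l$-pair. Continue backwards until the next step to be added has length at least $\varepsilon$. This gives a final segment of the gap whose length $\tau_l$ satisfies

$$\theta^{-HX_l}<\tau_l\le3\theta^{-X_l}.$$

Let phase $l$ begin where this segment begins. Since $X_{l+1}=3HX_l$, properties 2 and 3 hold, and the claim follows.

By Lemma 5.2(c), the remaining gaps have total gain at least $n/(2\log^2\kappa)$. They form $O(n\theta^{-\delta_2})$ sequences of consecutive gaps, so one sequence has total gain at least $\theta^{\delta_2/2}$. Lemma 3.2 gives the required block.

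In both cases, the amplification is at least $\exp(\kappa^{\delta_1\delta_2/4})$. The starting point satisfies $c^Tx=0$, so $f(x_j)-f(\widehat x)\le\frac12\|x_j-\widehat x\|^2$. Also $f(x_k)-f(\widehat x)\ge\|x_k-\widehat x\|^2/(2\kappa)$. Both inequalities of the theorem follow with $\delta=\delta_1\delta_2/5$. The last assertion holds because (1.3) implies (1.4). $\square$

## 6. Comments and conclusions

Theorems 2.2 and 5.3 determine what prescribed long steps can achieve for (1.1), in the sense of uniform R-linear estimates with a polynomial constant. Such steps improve the order $\kappa$ of the fixed-step theory [4, 5, 12] to $\kappa^{q_*}$, and no smaller exponent is possible. For this purpose, a quadratic function on a box is as hard as a general smooth strongly convex function. The order $\sqrt\kappa$, which momentum methods attain also under constraints [11], cannot be reached in this way.

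The lower bound has restrictions. The amplification occurs over a finite block of steps, from a suitable feasible point, in a dimension that depends on $\kappa$. We have not ruled out a faster estimate that holds only from the first index of the schedule, or one with a superpolynomial constant. The constructions use both lower and upper bounds, and we do not know whether lower bounds alone suffice. Finally, the theorem does not cover step lengths computed from the iterates, such as the Barzilai–Borwein steps.
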